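# How far do agents travel under sign-preserving consensus protocols?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the protocol $\dot x=f(-Lx)$ on a digraph with a directed spanning tree. The functions $f_i$ are sign preserving, and the function of at least one root is continuous at the origin. We ask whether consensus is reached along a path of finite length. For measurable nonlinearities and Filippov solutions, this holds for every $f$ if and only if the roots cannot be placed on a circle, not all at one point, so that every edge between them advances by less than half a turn. The length is then at most a constant, depending only on $L$, times the initial spread. For nonlinearities that are continuous almost everywhere we settle the case of directed rings. With at most three agents, the length is at most 16 times the initial spread. With four or more, it can be infinite, even for $C^\infty$ nonlinearities.

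**Keywords:** Multi-agent systems; Consensus; Nonsmooth analysis; Control effort.

## 1 Introduction

Nonlinear consensus protocols converge under very weak assumptions. Wei, Everts, Camlibel and van der Schaft [1] showed that each agent may pass its local error through an arbitrary sign-preserving function, provided that the graph has a directed spanning tree and sliding consensus is excluded. Their theorem confines the agents to a bounded interval, but it does not bound the distance that they travel inside it. For single integrators this distance is the $L^1$ control effort. In this paper we ask on which graphs the distance is finite whatever the nonlinearities are.

The related literature falls into two groups. The first establishes convergence, for Lipschitz couplings in [2] and for discontinuous ones in [1,3,4]. The second bounds the length of trajectories by means of reciprocity or convexity. Finite length is proved in [5] for cut-balanced interactions, and related bounds for bidirectional discrete-time systems are given in [6]. For symmetric $L$, moving one agent to the average of its neighbors is an orthogonal projection in the energy norm, and arbitrary products of such projections have summable displacements [7]. Bounded gradient trajectories of convex functions, and more generally bounded self-contracted curves, have finite length in finite dimension [8,9].

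These results do not cover the protocol of [1]. There the graph is directed, the ratios between the gains of the agents may be unbounded, and the storage function need not be convex. We are not aware of earlier work on the distance travelled in this setting.

Our contribution has two parts. For the full class of measurable nonlinearities used in [1], we characterize the digraphs on which the distance is always finite. The criterion does not depend on the weights. On the remaining digraphs our examples use very irregular functions, so we then ask whether regularity restores finiteness. On directed rings it does so exactly when there are at most three agents.

Three known ideas enter the first part. We view the error as positive and negative mass moved by an adversary, as in the token game of [10]. We use the fact that Gauss–Seidel iterations for singular systems can oscillate; see, e.g., [11]. We also pass from a schedule of events to a periodic schedule, as in the theory of computation graphs [12].

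Section 2 fixes notation. Section 3 contains the characterization (Theorem 5) and the smooth counterexample on rings (Theorem 10). Section 4 treats the directed triangle (Theorem 12), and Section 5 concludes.

## 2 Preliminaries and notations

Let $\mathcal G$ be a digraph on $\{1,\dots,n\}$ with weights $a_{ij}\ge0$ and $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and we say that $i$ *listens to* $j$. We write $d_i=\sum_j a_{ij}$ and $L=\operatorname{diag}(d_i)-[a_{ij}]$.

A *root* is a node from which every node can be reached. The other nodes are *followers*. The set $\mathcal I_r$ of roots is nonempty exactly when $\mathcal G$ has a directed spanning tree. Roots listen only to roots and form a strongly connected digraph. Its Laplacian has a positive left null vector $\pi$.

If every node of a set $\Gamma$ can be reached from outside $\Gamma$, then $L_{\Gamma\Gamma}$ is a nonsingular M-matrix. Thus its inverse is nonnegative and $e^{-tL_{\Gamma\Gamma}}$ decays exponentially. This applies to the set of followers and to every proper subset of $\mathcal I_r$.

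The *spread* of $x$ is $\Delta(x)=\max_i x_i-\min_i x_i$. Positive and negative parts $x^\pm\ge 0$, absolute values and inequalities of vectors are taken componentwise.

The Filippov map [13] of a measurable, locally essentially bounded function $\varphi$ is
$$\mathcal F[\varphi](x)=\bigcap_{\delta>0}\ \bigcap_{S\text{ null}}\overline{\operatorname{co}}\,\varphi(B(x,\delta)\setminus S).$$
A Filippov solution of $\dot x=\varphi(x)$ is a locally absolutely continuous function with $\dot x\in\mathcal F[\varphi](x)$ almost everywhere. We often use that an absolutely continuous scalar function has zero derivative almost everywhere on the preimage of a null set.

Following [1], a function $\varphi:\mathbb R\to\mathbb R$ is *sign preserving* if $\varphi(0)=0$ and, for $s\ne0$, both $s\varphi(s)>0$ and $\min s\mathcal F[\varphi](s)>0$.

## 3 Main results

### 3.1 Problem formulation

We study Filippov solutions of
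$$\dot x_i=f_i\Big(\sum_j a_{ij}(x_j-x_i)\Big),\qquad i=1,\dots,n. \tag{1}$$

**Assumption 1.** The digraph has a directed spanning tree. The functions $f_i$ are sign preserving, measurable and locally essentially bounded. For at least one root $i$, the function $f_i$ is continuous at the origin.

Under this assumption every solution stays in $[\min_i x_i(0),\max_i x_i(0)]^n$ and converges to a multiple of $\mathbb 1$ [1, Section 3.2]. We are interested in the distances
$$\ell_i=\int_0^\infty|\dot x_i|\,dt,\qquad \ell=\sum_i\ell_i .$$

Put $z=-Lx$ and $y=\dot x$. If $d_i>0$, then $y_i\in\mathcal F[f_i](z_i)$ almost everywhere, by the product and chain rules for Filippov maps [14, Theorem 1]. If $d_i=0$, then $y_i=0$. Hence
$$\dot z=-Ly,\qquad y_iz_i\ge0. \tag{2}$$
We call $\mu=\sum_{i\in\mathcal I_r}\pi_iz_i^+=\sum_{i\in\mathcal I_r}\pi_iz_i^-$ the *mass*.

**Lemma 2.** *Condition (2) implies that, almost everywhere,*
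$$\tfrac{d}{dt}z^\pm\le-Ly^\pm. \tag{3}$$
*In particular, $\mu$ is nonincreasing. Under Assumption 1 the roots stop moving once $\mu=0$, and*
$$\ell\le C\Big(\Delta(x(0))+\sum_{i\in\mathcal I_r}\ell_i\Big)$$
*with $C$ depending only on $L$.*

*Proof.* We have $(-Ly^+)_i=\sum_ja_{ij}y_j^+-d_iy_i^+$. If $z_i>0$, then $y_i=y_i^+$, so this is at least $\dot z_i$. If $z_i<0$, then $y_i^+=0$, so it is nonnegative. Almost everywhere on $\{z_i=0\}$ we have $d_iy_i=\sum_ja_{ij}y_j$, so it is again nonnegative. The other sign is symmetric. This proves (3), and multiplication by $\pi^\top$ gives $\dot\mu\le0$.

Once $\mu=0$, the roots agree and have a common velocity. This velocity is zero because one root has $\mathcal F[f_i](0)=\{0\}$.

Finally, adding the two inequalities (3) and integrating gives
$$L\int_0^T|y|\,dt\le|z(0)|. \tag{4}$$
The last claim follows by applying the nonnegative inverse of the follower block of $L$ to the follower rows of (4). ∎

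The next example shows how the distance can become large.

**Example 3.** Let agent $i$ listen to agent $i-1$ modulo 3, and start from $x=(0,0,1)$. Move agents $1,3,2$, one at a time, to the position of the agent they listen to. The states are $(1,0,1)$, $(1,0,0)$ and $(1,1,0)$. The last is the mirror image of the initial state, so the motion can be repeated forever. It satisfies (2). No protocol (1) produces it exactly, and the question is how well a protocol can imitate it.

### 3.2 Arbitrary sign-preserving nonlinearities

**Definition 4.** A *winding* of $\mathcal G$ is a nonconstant map $\theta:\mathcal I_r\to\mathbb R/2\mathbb Z$ such that $\theta_i-\theta_j\in[0,1)$ modulo 2 whenever the root $i$ listens to $j$.

**Theorem 5.** *For a digraph with a directed spanning tree, the following are equivalent.*

1. *The digraph has no winding.*
2. *There is a constant $C$, depending only on $L$, such that $\ell\le C\Delta(x(0))$ for all $f$ satisfying Assumption 1 and all Filippov solutions of (1).*
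3. *We have $\ell<\infty$ for all $f$ satisfying Assumption 1 and all Filippov solutions of (1).*

*Proof.* Clearly 2 implies 3.

**1 implies 2.** By Lemma 2 we may assume that $\mathcal G$ is strongly connected and $n\ge2$. It suffices to find an integer $k$ with the following property. Whenever $\mu(t_0)>0$ and the agents subsequently travel a total distance $k\mu(t_0)$, the mass drops by at least $\mu(t_0)/k$. Indeed, this gives $\ell\le k^2\mu(0)$. We suppose that there is no such $k$ and construct a winding.

*Step 1: a motion without loss of mass.* For each $k$ take a piece of a solution that violates the property. Scale its initial mass to 1, put $X^\pm=\int_{t_0}^t y^\pm$, and parametrize by the distance travelled. The functions $X_i^\pm$ become nondecreasing and 1-Lipschitz on $[0,k]$, and their sum is $t$.

By (3), the vectors $z^\pm(0)-LX^\pm(t)-z^\pm(t)$ are nonnegative. Their $\pi$-weighted sums are at most $1/k$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a limit on $[0,\infty)$ with
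$$z^\pm(t)=z^\pm(0)-LX^\pm(t),\qquad \pi^\top z^\pm=1,\qquad \sum_i(X_i^++X_i^-)=t. \tag{5}$$
Moreover, $X_i^-$ is constant on intervals where $z_i>0$, and $X_i^+$ is constant on intervals where $z_i<0$.

Let $\epsilon$ denote a sign. We say that $X_j^\epsilon$ *grows* on an interval if it is not constant there. We say that $j$ is *$\epsilon$-active* at $t$ if $t$ lies in the support of $dX_j^\epsilon$. Two facts follow from (5).

- **(A)** If $j$ is $\epsilon$-active at $t$, and $i=j$ or $i$ listens to $j$, then $z_i^{-\epsilon}(t)=0$.
- **(B)** If $i$ listens to $j$, $X_j^\epsilon$ grows on $[s,t]$ and $z_i^\epsilon(t)=0$, then $X_i^\epsilon$ grows on $[s,t]$.

For (A), suppose that $z_i^{-\epsilon}(t)>0$. Then $z_i^\epsilon$ and $X_i^\epsilon$ are constant near $t$, and hence so is $\sum_m a_{im}X_m^\epsilon$. For (B), note that
$$d_i\big(X_i^\epsilon(t)-X_i^\epsilon(s)\big)=z_i^\epsilon(s)+\sum_m a_{im}\big(X_m^\epsilon(t)-X_m^\epsilon(s)\big).$$

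All the functions $X_i^\pm$ are unbounded. Indeed, $LX^\pm$ is bounded, so the differences $X_i^\pm-X_j^\pm$ are bounded. If $X^-$ were bounded, $z^-$ would converge to a nonzero vector. Some $X_i^+$ would then be eventually constant, so $X^+$ would be bounded too, contradicting (5). The same argument applies with the signs exchanged.

*Step 2: blocks.* An *alternation of order $k$* for $j$ is a sequence of $k$ consecutive intervals on which $X_j^{\epsilon_1},\dots,X_j^{\epsilon_k}$ respectively grow, with alternating signs. Let $s_l$ be the last time in the $l$th interval at which $X_j^{\epsilon_l}$ still has its value from the left endpoint. Then $j$ is $\epsilon_l$-active at $s_l$.

If $i$ listens to $j$, then (A) gives $z_i^{\epsilon_l}(s_{l+1})=0$, and (B) shows that $X_i^{\epsilon_l}$ grows on $[s_l,s_{l+1}]$. So $i$ has an alternation of order $k-1$ within the same time span.

Every time has a neighborhood on which some $z_i$ is positive. There $i$ has no alternation of order 2. By strong connectivity, no node has an alternation of order $n+1$ there. Consequently every time has a left and a right neighborhood on each of which at most one of $X_j^\pm$ grows.

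By compactness and Step 1, there are times $t_{j,k}\uparrow\infty$ with the following properties, where $\epsilon=(-1)^k$. On the *block* $[t_{j,k-1},t_{j,k}]$ the function $X_j^{-\epsilon}$ is constant. The function $X_j^\epsilon$ grows on $[t,t_{j,k}]$ for every $t<t_{j,k}$.

*Step 3: interlacing.* Let $i$ listen to $j$, let $k$ be large, and put $\epsilon=(-1)^k$. Let $s\in[t_{j,k},t_{j,k+1})$ be the last time at which $X_j^{-\epsilon}$ has the value $X_j^{-\epsilon}(t_{j,k})$. By (A), $z_i^\epsilon(s)=0$. By (B), $X_i^\epsilon$ grows on $[t,s]$ for every $t<t_{j,k}$. Hence the largest $l\equiv k \pmod 2$ with $t_{i,l-1}<s$ satisfies $t_{i,l}\ge t_{j,k}$.

Suppose that $t_{i,l}>s$. Then $X_j^{-\epsilon}$ grows on $[s,t_{i,l}]$, and $z_i^{-\epsilon}(t_{i,l})=0$ by (A). By (B), $X_i^{-\epsilon}$ grows inside the $l$th block of $i$, which is impossible. Therefore $t_{j,k}\le t_{i,l}<t_{j,k+1}$.

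It follows that $l$ increases strictly with $k$, so the even integer $l-k$ is nondecreasing. Let $N_i(t)$ be the largest $k$ with $t_{i,k}\le t$. The interlacing bounds $N_i-N_j$ from below along each edge. By strong connectivity all these differences are bounded. Thus $l-k$ is bounded, and it is eventually an even constant $\kappa_{ij}$:
$$t_{j,k}\le t_{i,k+\kappa_{ij}}<t_{j,k+1}\qquad\text{for all large }k. \tag{6}$$

*Step 4: the winding.* The sequences $\tau_{i,k}=\frac1n\sum_mN_m(t_{i,k})-k$ are bounded. By (6),
$$\tau_{j,k}\le\tau_{i,k+\kappa_{ij}}+\kappa_{ij}\le\tau_{j,k+1}+1-\tfrac1n .$$
Apply a Banach limit in $k$, and let $\theta_i$ be the limit of $\tau_{i,k}$. Then $0\le\theta_i+\kappa_{ij}-\theta_j\le1-1/n$ on every edge.

It remains to show that $\theta$ is not constant modulo 2. If it were, then $\kappa_{ij}=\theta_j-\theta_i$ on every edge. After shifting the block indices of each node by an even integer, (6) would give $t_{j,k}\le t_{i,k}$ on every edge. By strong connectivity these times would coincide. For large even $k$, all nodes would then be $+$-active at the same time. By (A) we would have $z^-=0$ at that time, contradicting (5).

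**3 implies 1.** Let $\theta$ be a winding. Some directed cycle has a positive total advance. This total is at least 2, so there are at least three roots.

*Step 1: the nonlinearities.* Choose a measurable set $E\subset\mathbb R$ such that $E$ and its complement both have positive measure in every interval. For roots, let $f_i(s)=s$ on $E$ and $f_i(s)=s^3$ elsewhere. For followers, let $f_i(s)=s$. Assumption 1 holds.

We claim that the Filippov set of (1) allows each root velocity $y_i$ to be chosen independently between $z_i^3$ and $z_i$. Prescribe for each root whether $z_i\in E$ or $z_i\notin E$. It suffices to show that this pattern occurs on a set of positive measure near every state.

The root errors range over the hyperplane $\pi^\top z=0$, on which all but one of them serve as coordinates. Draw these coordinates independently and uniformly from the prescribed sets, intersected with small intervals. The remaining error is a sum of at least two independent variables with bounded densities. It therefore has a continuous density, which is positive on some interval. So it falls in its prescribed set with positive probability. This is Steinhaus' argument, and it proves the claim.

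Thus every motion $\dot x_i=\gamma_i(t)z_i$ of the roots with $z_i^2\le\gamma_i\le1$ extends to a Filippov solution. From now on we omit the followers.

*Step 2: an ideal round.* Group the roots by the value of $\theta_i$ modulo 1. Call the groups $\Gamma_1,\dots,\Gamma_q$, with values $0\le\tau_1<\dots<\tau_q<1$. We have $q\ge2$. Let $D_r$ be the diagonal indicator matrix of $\Gamma_r$. As $t\to\infty$, the matrix $e^{-tD_rL}$ converges exponentially to a stochastic matrix $\Pi_r$. The vector $\Pi_rx$ is the unique one that agrees with $x$ outside $\Gamma_r$ and has zero error on $\Gamma_r$. Put $\Phi=\Pi_q\cdots\Pi_1$.

Let $\chi_i(\tau)=(-1)^{\lfloor\tau-\theta_i\rfloor}$. At $\tau=\tau_r$ exactly the entries in $\Gamma_r$ change sign. By Definition 4, each of them then agrees with all the entries that it listens to. Hence $\Pi_r\chi(\tau_r^-)=\chi(\tau_r)$, and the vector $\chi=\chi(0^-)$ satisfies $\Phi\chi=-\chi$.

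We work modulo $\mathbb 1$, where $\Delta$ is a norm and stochastic matrices are nonexpansive. If $\Phi x=x+c\mathbb 1$, then $c=0$, because the powers of $\Phi$ are bounded. Each entry is updated only once in a round, so no entry changes, and $Lx=0$. Therefore there is $c_0>0$ with
$$\Delta(\Phi x-x)\ge c_0\Delta(x)\qquad\text{for all }x. \tag{7}$$

*Step 3: the actual rounds.* Let the state $x^k$ have small spread $a$, and put $\gamma=(a\max_id_i)^2$. For $r=1,\dots,q$ in turn, run
$$\dot x=-\big(D_r+\gamma(I-D_r)\big)Lx$$
for a time $1/a$, and call the result $x^{k+1}$. The spread does not increase, so $z_i^2\le\gamma\le1$, and Step 1 applies. Variation of constants gives, modulo $\mathbb 1$,
$$x^{k+1}=\Phi x^k+O\big(\Delta(x^k)^2\big). \tag{8}$$

Write $x^k=u_k+v_k$, where $u_k$ belongs to the eigenvalues of $\Phi$ of modulus one and $v_k$ to the others. Since $\Phi$ is power bounded, in a suitable norm it is an isometry on the first subspace and a strict contraction on the second. Start from a small nonzero multiple of $\chi$, so that $v_0=0$. By (8) and induction,
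$$|v_k|\le|u_k|,\qquad |u_{k+1}|\ge|u_k|\,(1-C|u_k|),\qquad C|u_k|\le\tfrac12 .$$
If $\sum_k|u_k|$ were finite, the second inequality would bound $|u_k|$ away from zero, which is absurd. So $\sum_k\Delta(x^k)=\infty$. By (7) and (8), $\sum_k\Delta(x^{k+1}-x^k)=\infty$, and hence $\ell=\infty$. ∎

**Example 6.** Two roots that listen to each other have the same value in any winding. So the uniform bound holds whenever the roots are connected by two-way links, with arbitrary and possibly asymmetric weights.

It also holds if one root listens to all the other roots. All roots then lie in a half-open semicircle, within which no edge can lead backwards.

In contrast, every directed ring with $n\ge3$ has the winding $\theta_i=2i/n$. For $n\ge5$ this remains a winding if each agent listens to its two predecessors, although that graph is aperiodic.

**Remark 7.** The proof of the bound uses only (2) and the fact that the roots stop once they agree. Without a winding, the same constant therefore applies to $\dot x=-D(t)Lx$ for every locally integrable, nonnegative diagonal matrix $D(t)$.

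### 3.3 Smooth nonlinearities on directed rings

The irregular functions above let a Filippov solution choose when each agent moves. A continuous function offers no such choice, since an agent has the same speed every time its error takes a given value. We now show that the distance can nevertheless be infinite.

Let agent $i$ listen only to agent $i-1$ modulo $n$. After absorbing the weights into the $f_i$, we have $z_i=x_{i-1}-x_i$ and
$$\dot z_i=y_{i-1}-y_i,\qquad y_i\in\mathcal F[f_i](z_i),\qquad \sum_iz_i=0. \tag{9}$$
We think of $z_i$ as the signed content of a tank and of $y_i$ as its outflow. By Lemma 2, $\|z\|_1$ is nonincreasing. Also $|z_i|\le\|z\|_1/2$. The *variation* $\sum_i\int|\dot z_i|\,dt$ is at most $2\ell$.

Let $\xi=(1,0,\dots,0,-1)$. Let $\mathcal S$ be the set of $n$-tuples of $C^\infty$ sign-preserving functions whose derivatives all vanish at 0. We need two preparatory lemmas.

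**Lemma 8.** *Let $n\ge4$ and $N\ge2$. There are $f^\circ\in\mathcal S$ and $\omega\in(0,1/n)$ such that:*

- *$0<f_1^\circ\le1/4$ on $[2,4]$, and $|f_i^\circ(\pm\omega)|\ge1$ for all $i$;*
- *every solution of (9) for $f^\circ$ with $\|z(0)-2\xi\|_\infty\le n\omega$ has variation greater than $N$.*

In the construction, the positive and the negative mass take turns to advance by two nodes. A steep V-shaped outflow function lets one tank fill another with little loss, provided that the first tank is full. The node between them stores a small reserve, which then tops up the second tank.

*Proof.* We first define piecewise smooth functions $f^*$. Put
$$h_j=100^{-j},\qquad \delta=h_{N+1},\qquad \eta=\delta/2,\qquad s_0=\tfrac12-\delta .$$
Choose $K$ with $e^{-K\delta}\le\delta/2$, and put
$$V(s)=e^{K|s-s_0|},\qquad \bar V=V(1),\qquad \Lambda_j=2^{N+2-j}\bar V,\qquad \vartheta=\delta\eta/\bar V .$$
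For $\nu\in\{0,1\}$, let $j$ range over the integers in $[1,N]$ of parity $\nu$. For $s>0$ define
$$b_\nu(s)=\begin{cases}V(s),&s<1,\\ \Lambda_j,&1+h_j<s<1+4h_j,\\ \eta,&\text{otherwise},\end{cases}
\qquad
c_\nu(s)=\begin{cases}\Lambda_{j+1},&h_{j+2}<s\le h_j-\vartheta,\\ \eta,&h_j-\vartheta<s\le h_j.\end{cases}$$
Extend $c_\nu$ by $\bar V$ below these intervals and by $\Lambda_0$ above them.

For $n=4$, let $f_i^*(0)=0$ and, for $s>0$,
$$f_1^*(s)=f_3^*(s)=b_1(s),\qquad f_1^*(-s)=f_3^*(-s)=-c_0(s),$$
$$f_2^*(s)=f_4^*(s)=c_1(s),\qquad f_2^*(-s)=f_4^*(-s)=-b_0(s).$$
For $n>4$, give node $n$ the role of node 4, and give nodes $4,\dots,n-1$ the function $2\Lambda_0\operatorname{sign}$. If these nodes start empty, they stay empty and pass on their inflow. So it suffices to analyze $f^*$ for $n=4$. Since $|f_i^*(0^\pm)|\ge1$, any empty node likewise passes on an inflow $\pm\eta$.

We show that *every* solution of (9) for $f^*$ with $z(0)=2\xi$ performs $N$ transfers. At first it moves along the ray of $\xi$ until $z=(1+4h_1)\xi$.

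For transfer $j$, let $P\equiv2-j\pmod 4$, and multiply $z$ and $y$ by $(-1)^{j+1}$. Denote the contents of nodes $P,P+1,P+2,P+3$ by $u,w,v,-m$, and their outflows by $p,\sigma,q,-r$. Then $m=u+w+v$ and
$$\dot u=-r-p,\qquad \dot w=p-\sigma,\qquad \dot v=\sigma-q,\qquad \dot m=-q-r .$$
For positive $u,w,v,m$, the outflows are governed by $b_\nu,c_\nu,b_\nu,b_{1-\nu}$ respectively, where $\nu\equiv j\pmod 2$.

Write $h=h_j$, and assume inductively that the transfer starts at $w=v=0$ and $u=m=1+4h$. We have $r=\eta$ as long as $1+4h_{j+1}<m\le1+4h$. The mass $m$ decreases, and the estimates below keep $m\ge1+h/5$ until the last phase. So $r=\eta$ throughout.

*Phase 1: loading the reserve.* While $u>0$, the content $u$ decreases and $\eta\le p\le\Lambda_j$. Moreover $w,v\ge0$, and $\sigma,q\ge0$ almost everywhere.

As $u$ falls to $1+h$ we have $p=\Lambda_j$. This takes a time $3h/(\Lambda_j+\eta)\ge2h/\Lambda_j$. For $w<h$ we have $\sigma\le\Lambda_j/2$, so $w$ reaches $h$ within this time.

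Just above $h$ we have $\sigma\ge2\Lambda_j$, and just below $h$ we have $\sigma=\eta$. Hence $w=h$ and $\sigma=p$ from then on, as long as $u>0$. In particular, $m\ge1+h$ until $u=1$.

*Phase 2: moving the bulk.* Now $u$ falls from 1 to 0, with $p=V(u)$ and $\dot v=p-q$. Put $u_1=1/(2-2\delta)$ and
$$\psi(u)=\begin{cases}(1-\delta)(1-u),&u_1\le u\le1,\\ s_0,&s_0-\delta\le u\le u_1,\\ s_0+(1-\delta)(s_0-\delta-u),&0\le u\le s_0-\delta.\end{cases}$$
This function is continuous, and $u+\psi(u)\ge\psi(0)\ge1-4\delta$.

On the two sloping pieces, $|\psi(u)-s_0|\le|u-s_0|-\delta$, so $V(\psi(u))\le\delta p/2$. Since $p\ge1$, we obtain there
$$\tfrac{d}{dt}\psi(u)=(1-\delta)(p+\eta)\le p-\delta p/2\le p-V(\psi(u)).$$
On the flat piece, $\frac{d}{dt}\psi(u)=0\le p-V(\psi(u))$ as well. When $0\le v<\psi(u)$ we have $q\le V(v)$, and therefore
$$\tfrac{d}{dt}\big(\psi(u)-v\big)\le V(v)-V(\psi(u))\le K\bar V\big(\psi(u)-v\big).$$
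Initially $v\ge0=\psi(1)$, so Gronwall's inequality gives $v\ge\psi(u)$ throughout. Thus $m\ge1+h-4\delta$, and the phase ends with $u=0$, $w=h$ and $v\ge1-4\delta$.

*Phase 3: releasing the reserve.* From now on $u=0$ and $p=-\eta$. The content $w$ falls to $h-\vartheta$ in a time $\vartheta/(2\eta)\le\delta/\bar V$. Since $q\le\bar V$ for $v<1$, we keep $v\ge1-5\delta$. At the end of this short interval,
$$v+w/3\ge1-5\delta+(h-\delta)/3\ge1+h/4 .$$

Next $w$ falls to $h_{j+2}$, with $\sigma=\Lambda_{j+1}$. For $v<1+h$ we have $q\le\Lambda_{j+1}/2$, and hence
$$\tfrac{d}{dt}(v+w/3)\ge\Lambda_{j+1}/2-(\Lambda_{j+1}+\eta)/3\ge0 .$$
So $v+w/3\ge1+h/4$ persists, and $v\ge1+h/5$ when $w=h_{j+2}$.

Finally $w$ falls to 0, with $\sigma\ge\eta$. Near $v=1+h/5$ we have $q=\eta$, so $v$ stays at or above this value.

*Phase 4: descent.* Now $u=w=0$, and both nodes pass on the flow $-\eta$. The common value $v=m$ decreases to $1+4h_{j+1}$. This is the initial state of transfer $j+1$.

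In all phases $\dot m\le-\eta$ and $m>1$. So the $N$ transfers are completed before time $1/\eta$. Each contributes more than 1 to the variation.

*Smoothing.* Modify $f^*$ in the $\omega$-neighborhoods of its finitely many nonsmooth points to obtain $f^\omega\in\mathcal S$. On each neighborhood, keep the values between the infimum and the supremum of $f_i^*$ there. The first assertion holds for small $\omega$.

Suppose that the second assertion fails along a sequence $\omega\to0$. On $[0,1/\eta]$, a subsequence of the corresponding solutions converges uniformly, and their bounded outflows converge weakly-$*$. At each time, all accumulation points of $f_i^\omega(z_i^\omega)$ lie in the interval $\mathcal F[f_i^*](z_i)$. Hence the weak-$*$ limit lies in this interval almost everywhere. The limit is thus a solution of (9) for $f^*$ starting at $2\xi$. By lower semicontinuity its variation on $[0,1/\eta]$ is at most $N$, a contradiction. So $f^\circ=f^\omega$ works for small $\omega$. ∎

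The second lemma inserts a small copy of this mechanism into a given protocol.

**Lemma 9.** *Let $n\ge4$, $f\in\mathcal S$, $k\in\mathbb N$ and $\varepsilon>0$, and let $z^0$ be an initial state of (9). There is $\tilde f\in\mathcal S$, equal to $f$ outside $[-\varepsilon,\varepsilon]$ and with $\|\tilde f-f\|_{C^k}<\varepsilon$, for which some solution starting within $\varepsilon$ of $z^0$ has variation greater than $k$.*

*Proof.* Consider (9) for smooth functions $g_i$ with $sg_i(s)\ge0$. Then
$$\frac{d}{dt}\sum_i\int_0^{z_i}g_i(s)\,ds=-\frac12\sum_i(y_i-y_{i-1})^2 .$$
By LaSalle's principle, all outflows are equal at every limit point. Since $\sum_iz_i=0$, their common value is zero:
$$g_i(z_i)=0\quad\text{for all }i\text{ at every limit point}. \tag{10}$$
We call $2,\dots,n-1$ the *inner* nodes.

*Step 1: freezing two nodes.* Multiply $f_1$ and $f_n$ by smooth cutoffs that vanish exactly on $[-\rho,\rho]$ and $[-2\rho,2\rho]$ respectively, and equal 1 outside $[-3\rho,3\rho]$. Call the resulting tuple $g$. Since $f$ is flat at 0, we can take $3\rho<\varepsilon$ and $\|g-f\|_{C^k}<\varepsilon/3$.

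By (10), the solution for $g$ satisfies $\|z(T)\|_1<4\rho$ for some $T$. From then on $y_n=0$ and $\dot z_1=-g_1(z_1)$. The flow map at time $T$ is open, so an arbitrarily small change of $z^0$ also ensures $z_1(T)\ne0$. Fix this initial state.

Then $z(t)\to\zeta\xi$ with $0<|\zeta|\le\rho$. Reversing all signs if necessary, we assume $\zeta>0$. After increasing $T$, we have at time $T$
$$\|z\|_1<4\rho,\qquad z_1>3\zeta/4,\qquad \sum_{i\text{ inner}}|z_i|<\zeta/4. \tag{11}$$

*Step 2: inserting the copy.* Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-3,3]$ and positive exactly on $(-4,4)$. For $0<a<\zeta/8$, take $f^\circ$ and $\omega$ from Lemma 8 with $N>k/a$. Put
$$\hat g_i(s)=\phi(s/a)\,\lambda f_i^\circ(s/a)+\big(1-\phi(s/a)\big)g_i(s).$$
By choosing first $a$ and then $\lambda>0$ small, we make $\|\hat g-g\|_{C^k}$ less than $\varepsilon/3$, and so small that (11) holds for $\hat g$.

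For $t\ge T$, as long as $z_1\ge4a$ and $z_n\le-4a$, we still have $y_n=0$ and $\dot z_1=-g_1(z_1)$. Thus $z_1>3\zeta/4$. By (3), the sum of the negative parts of the inner contents does not increase. Thus $z_n<-\zeta/2$. These inequalities therefore hold for all $t\ge T$. By (10), the inner contents tend to 0, and $z_1$ tends to a limit in $[3\zeta/4,\rho]$.

Let $J_i\subset(-\omega,\omega)$ be the maximal interval around 0 on which $|f_i^\circ|\le1/2$. At a sufficiently late time $T'$ we have
$$z_1>3a,\qquad \hat g_1<\lambda/2\ \text{ on }[2a,z_1],\qquad z_i/a\in\operatorname{int}J_i\ \text{ for inner }i. \tag{12}$$

*Step 3: unfreezing.* Add to $\hat g_1$ and $\hat g_n$ a small positive multiple of a smooth function that has the sign of $s$ for $3a<|s|<3\rho$ and vanishes elsewhere. This gives $\tilde f\in\mathcal S$. If the multiple is small enough, then $\|\tilde f-f\|_{C^k}<\varepsilon$ and (12) holds for $\tilde f$.

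After time $T'$, and as long as $z_1\ge2a$, each inner content stays in $aJ_i$. Indeed, its inflow has modulus at most $\lambda/2$, while its outflow at the endpoints is $\pm\lambda/2$. Hence $z_n<0$, and $z_1$ decreases to $2a$ in finite time.

At that moment $\|z/a-2\xi\|_\infty\le n\omega$, and from then on $|z_i|\le3a$ for all $i$. So $z/a$, after a linear change of time, solves (9) for $f^\circ$. The variation of $z$ exceeds $aN>k$. ∎

**Theorem 10.** *On every directed ring with $n\ge4$ agents and arbitrary positive weights, there are $C^\infty$ sign-preserving functions $f_i$ and an initial state for which the agents reach consensus asymptotically, but $\ell_i=\infty$ for every $i$.*

*Proof.* Starting from any element of $\mathcal S$ and any initial state, apply Lemma 9 successively for $k=1,2,\dots$, with tolerances $\varepsilon_k\le2^{-k}$. After step $k$, the variation exceeds $k$ on some finite time interval. This inequality persists under sufficiently small uniform changes of the functions and the initial state. Choose the later tolerances so small that all their changes together preserve it.

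The initial states converge, and the functions converge with all their derivatives. The value at each $s\ne0$ is changed only finitely often, so the limit functions are sign preserving. The limit solution has infinite variation, and hence $\ell=\infty$. By (4), $\ell_i\le\ell_{i-1}+|z_i(0)|$, so every $\ell_i$ is infinite. Consensus follows from [1]. ∎

**Corollary 11.** *Let $\mathcal G$ have a directed spanning tree. Suppose that its roots can be divided into at least four nonempty, cyclically ordered classes. Suppose that each root listens only to its own and the preceding class, and to at least one member of the latter. Then $\ell=\infty$ for some $C^\infty$ sign-preserving functions and some initial state. This applies in particular if the digraph of the roots has period at least four.*

*Proof.* Take the functions $\varphi_k$ of Theorem 10 for the ring of classes. For a root $i$ in class $k$, put $f_i(s)=\varphi_k(s/\alpha_i)$, where $\alpha_i$ is the total weight that $i$ gives to the preceding class. Give the followers the identity. Root states that are constant on the classes then evolve exactly as on the ring. ∎

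## 4 A storage function argument for the directed triangle

Lemma 8 uses four nodes: a source, a reserve, a target, and a node that holds the opposite mass. We now show that three regular nonlinearities cannot produce the same effect. The tool is the family of storage functions
$$F_i(s)=\int_0^sf_i(\tau)\,d\tau$$
from [1, Section 4], used here without convexity.

**Theorem 12.** *Consider a directed ring with two or three agents and arbitrary positive weights. Suppose that Assumption 1 holds and that each $f_i$ is continuous almost everywhere. Then every Filippov solution satisfies*
$$\ell\le16\,\Delta(x(0)).$$

*Proof.* Two agents only move towards each other, so let $n=3$. We use (9) with $\pi=\mathbb 1$. Then $\mu=\Delta(x)$.

Up to a change of sign, every nonzero state has three consecutive nodes $P,Q,H$ with contents $u>0$, $v\ge0$ and $-\mu$. Denote their outflows by $p,q,-r$. Then $\mu=u+v$ and
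$$\dot u=-p-r,\qquad \dot v=p-q,\qquad \dot\mu=-q-r .$$
As long as $u>0$, we have $v\ge0$ and, almost everywhere, $p,q,r\ge0$. We call this period a *transfer* with source $P$ and target $Q$.

If it ends with positive mass, it is followed by a transfer of the opposite sign from $H$ to $P$. The transfer after that has the original sign and goes from $Q$ to $H$. Number the transfers $0,1,2,\dots$, and let $\mu_k$ be the mass at the start of transfer $k$. For $k\ge1$ the transfer starts with $v=0$.

The distance travelled in transfer $k$ is at most $\int(p+r)+\int(q+r)$. This is at most $\mu_k$ plus the decrease of the mass.

The discontinuities of $f_Q$ form a null set. So at almost every time, either $\dot v=0$ or $f_Q$ is continuous at $v$ and $q=f_Q(v)$. In both cases $\frac{d}{dt}F_Q(v)=q\dot v$. The same holds for $u$. Therefore, during a transfer,
$$\frac{d}{dt}\Big(F_Q(v)+\tfrac14F_P(u)\Big)=q(p-q)-\tfrac14p(p+r)\le-\big(q-\tfrac p2\big)^2\le0. \tag{13}$$

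We claim that $\mu_{k+7}\le\mu_k/2$ for $k\ge1$, whenever transfer $k+7$ occurs. Assume that transfer $k$ is positive. Put $c=\mu_k/2$ and $M=\max_iF_i(c)>0$. For $l=0,1,2,3$, let $W_l$ be the storage of the target at the end of transfer $k+2l$.

When $u=c$ in transfer $k$, we have $v\le c$. Hence (13) gives $W_0\le\frac54M$. The target of one positive transfer is the source of the next, and its content only decreases in between. Hence (13) also gives $W_{l+1}\le W_l/4$. Thus $W_1,W_2,W_3<M$.

The targets of these three transfers are the three different nodes. If the mass stayed above $c$, one of $W_1,W_2,W_3$ would be at least $M$. This proves the claim.

If there are infinitely many transfers, the mass therefore tends to zero. By Lemma 2 there is no motion after it has vanished. Consequently
$$\ell\le\mu_0+\sum_{k\ge0}\mu_k\le2\mu_0+14\mu_1\le16\,\Delta(x(0)). \qquad∎$$

**Remark 13.** By Lemma 2, the distance is also bounded uniformly over such nonlinearities when the roots form a directed triangle and there are followers. The regularity hypothesis cannot be removed, because the triangle has a winding and Theorem 5 applies. The hypothesis is satisfied by all continuous, piecewise continuous and monotone functions.

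## 5 Conclusion

Under Assumption 1, the node protocol (1) reaches consensus along a path of finite length for all measurable sign-preserving nonlinearities exactly when the digraph has no winding. One constant then bounds the length, relative to the initial spread, for all these nonlinearities. For nonlinearities that are continuous almost everywhere, a directed ring guarantees finite length exactly when it has at most three agents.

Two questions remain open. The constant in Theorem 5 comes from a compactness argument and is not explicit. For continuous nonlinearities we have not classified all digraphs: those with a winding are undecided unless they are covered by Corollary 11 or Remark 13.
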